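\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{Directional Convergence from Small Initialization Until Escape\\ in Non-smooth Homogeneous Neural Networks of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the training of $L$-homogeneous neural networks, $L\ge2$, from small initializations. The networks may be non-smooth, so deep ReLU networks are included, and nothing is assumed about the data, the initial direction, or uniqueness of the dynamics. It is shown that, until the weights leave a ball whose radius does not depend on the initialization, training consists of a bounded number of phases separated by transitions of bounded rescaled duration. In each phase the direction of the weights stays near a single Karush-Kuhn-Tucker (KKT) point of the neural correlation function, except for at most one phase in which it stays near the set of KKT points of value zero. This holds for gradient flow and, for semialgebraic networks with $L>2$, for gradient descent and shuffled mini-batch SGD with any fixed learning rate. For gradient flow with a convex loss, either the norm of the weights never doubles, or the weights escape from the origin along KKT points of strictly positive value. Finally, the non-branching assumption of earlier work is shown to fail with probability tending to one for wide two-layer ReLU networks on a five-point dataset.
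\end{abstract}

\section{Introduction}

Which solution a neural network finds depends strongly on the scale of its initial weights. At large scales training is close to a kernel method \citep{jacot}. At small scales it is non-linear, and the network learns features \citep{chizat}. For a homogeneous network, a small initialization lies near a critical point of the loss, the origin, and the first features form while the weights are still close to it.

\citet{maennel} observed that in this period the weights of two-layer ReLU networks converge in direction while their norm stays small. Quantitative versions for this architecture were proved by \citet{min} and \citet{boursier}. \citet[Theorem 5.1]{kh24} extended the phenomenon to all two-homogeneous networks. They showed that at a certain time the weights of gradient flow are either much smaller than at initialization or aligned with a non-negative KKT point of the \emph{neural correlation function} (NCF). Their theorem requires a \emph{non-branching} initialization, meaning one from which the gradient flow of the NCF is unique, a notion inspired by \citet{lyu}. They asked whether this assumption can be removed, whether it holds almost everywhere, and whether deeper networks behave similarly.

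Later work answered the last question for networks with locally Lipschitz gradients. \citet{kh25a} proved the same alternative for such networks when the order of homogeneity exceeds two. \citet{kh25b} followed the flow beyond the origin when the limiting KKT point is a non-degenerate positive local maximum. Both papers exclude ReLU networks. \citet{bantzis} studied the structure of the optimal escape directions of deep ReLU networks, using the leading-order approximation of the loss. The survey of \citet{chou} still describes early alignment for ReLU networks with more than two layers as open.

\section{Our Contributions}

Our first main result (Theorem~\ref{thm:main}) strengthens the directional convergence theorems of \citet{kh24,kh25a} in four ways.
\begin{itemize}
\item \emph{Networks and initializations.} It covers non-smooth networks of every order $L\ge2$, with no non-branching assumption. Its constants are uniform over all initializations and all solutions.
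\item \emph{Duration.} The earlier theorems describe one instant, at which the norm is at most a constant times its initial value $\delta$. Ours describes the trajectory until the norm reaches a level $\rho$ that is independent of $\delta$. It also determines the direction of weights that shrink to zero.
\item \emph{Algorithms.} For semialgebraic networks it covers gradient descent and shuffled mini-batch SGD with backpropagation. When $L>2$, any fixed learning rate is allowed.
\item \emph{Rates.} For semialgebraic networks the bounds are polynomial in the accuracy.
\end{itemize}
Our second main result (Theorem~\ref{thm:convex}) concerns gradient flow with a convex loss, such as the square or logistic loss. It replaces the earlier alternative by a sharper one: either the norm stays below $2\delta$ \emph{forever}, or the weights align with a \emph{positive} KKT point at norm $O(\delta)$ and then escape. Proposition~\ref{prop:branch} shows that non-branching is not a generic property, so removing it is more than a matter of null sets.

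Several ideas in the proofs come from elsewhere. Rescaling time by a power of the norm is standard; see \citet{bantzis}. \citet{schreuder} viewed normalized SGD iterates as a perturbed flow on the sphere in the late stage of training. \citet{lai} and \citet{chzhen} analyzed subgradient sequences by following them through neighborhoods of strata of different widths. Our Lemma~\ref{lem:track} is a version of this idea. We prove it in full, because our effective step sizes are not monotone and our updates are inexact. Adding accumulated errors to the Lyapunov function in a {\L}ojasiewicz argument is also well known \citep{chill}. Finally, \citet{do} bound the total turning of gradient flows of $C^1$ definable functions. That result is complementary to ours, which locates the direction and applies to non-smooth and discrete dynamics.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\Sp$ for the unit sphere of $\R^k$, and $\partial$ for the Clarke subdifferential. \emph{Definable} refers to a fixed o-minimal structure containing the exponential function \citep{vdd}. Semialgebraic functions are definable, and networks with ReLU, Leaky-ReLU or polynomial ReLU activations are semialgebraic in their weights.

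An \emph{arc} is a locally absolutely continuous curve. Let $h$ be locally Lipschitz, and let $D$ be a locally bounded set-valued map with closed graph and non-empty values. Following \citet{bp}, $D$ is a \emph{conservative field} for $h$ if, along every arc $w$ and for a.e.\ $t$,
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}h(w(t))=\langle d,\dot w(t)\rangle\quad\text{for all }d\in D(w(t)).
\end{equation}
If $h$ is definable, then $\partial h$ is conservative \citep{davis}. Linear combinations of conservative fields are conservative, and a convex-valued conservative field for $h$ contains $\partial h$ \citep{bp}.

\section{Problem Setup}

Given data $\{x_i,y_i\}_{i=1}^n$ and weights $w\in\R^k$, write $\cH_i(w)=\cH(x_i;w)$ for the outputs of the network. The training loss is $\cL(w)=\sum_{i=1}^n\ell(\cH_i(w),y_i)$.

\begin{assumption}\label{as:loss}
Each $\ell(\cdot,y_i)$ is definable and has a locally Lipschitz derivative $\ell'(\cdot,y_i)$.
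\end{assumption}
\begin{assumption}\label{as:net}
Each $\cH_i$ is locally Lipschitz and definable, and for some $L\ge2$ we have $\cH_i(cw)=c^L\cH_i(w)$ for all $i$ and $c\ge0$. For the discrete algorithms below, each $\cH_i$ is semialgebraic.
\end{assumption}

We consider three training algorithms.
\begin{itemize}
\item \textbf{GF:} $w$ is an arc with $\dot w\in-\partial\cL(w)$ for a.e.\ $t$.
\item \textbf{GD:} one step maps $w$ to some $w^+\in w-\eta\,\partial\cL(w)$.
\item \textbf{SGD:} one step $w\mapsto w^+$ is an epoch. The samples are split into mini-batches in an arbitrary way, which may change between epochs. For each batch $B$ in turn,
\[
w\leftarrow w-\eta\sum_{i\in B}\ell'(\cH_i(w),y_i)\,d_i,\qquad d_i\in D_i(w).
\]
Here $D_i$ is a convex-valued semialgebraic conservative field for $\cH_i$ with $D_i(cw)=c^{L-1}D_i(w)$ for $c>0$.
\end{itemize}
One may take $D_i=\partial\cH_i$. For a ReLU network one may also take the convex hull of the outputs of backpropagation, with the slopes at zero ranging over $[0,1]$ \citep{bp}. For GD and SGD, $w(t)$ denotes the iterate after $j$ steps when $j\eta\le t<(j+1)\eta$.

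With $z_i=-\ell'(0,y_i)$, the NCF is
\[
\cN(w)=\sum_{i=1}^n z_i\cH_i(w).
\]
Let $D=\partial\cN$ for GF and GD, and let $D=\sum_i z_iD_i$ for SGD. A point $u\in\Sp$ is a \emph{KKT point} of $\max_{\|u\|=1}\cN(u)$ if
\[
L\,\cN(u)\,u\in D(u),
\]
and $\cN(u)$ is its \emph{value}. For GF and GD this is the usual Clarke condition. For SGD it is the same condition for the derivatives that the algorithm uses. The set $V$ of KKT values is finite (Appendix~\ref{app:prelim}), and we put $m=|V|$.

Finally, we write
\[
r(t)=\|w(t)\|,\qquad \theta(t)=\frac{w(t)}{\|w(t)\|},\qquad s(t)=\int_0^t r(t')^{L-2}\,dt'.
\]
We call $s$ the \emph{rescaled time}, and $\int_I r^{L-2}\,dt$ the \emph{rescaled duration} of a set $I$ of times. Near the origin, one unit of rescaled time changes the norm by at most a constant factor. For $L=2$ we have $s=t$.

\section{Main Results}

\subsection{Directional Convergence Until Escape}\label{sec:main}

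Fix any $\bar\eta>0$. Given a radius $\rho$, we consider three regimes:
\begin{enumerate}
\item[(i)] GF, with $L\ge2$;
\item[(ii)] GD or SGD, with $L>2$ and $\eta\le\bar\eta$;
\item[(iii)] GD or SGD, with $L=2$ and $\eta\le\rho$.
\end{enumerate}
Let $T_*\in(0,\infty]$ be the first time at which $\|w(t)\|\ge\rho$. In regime (iii) only, we replace $T_*$ by $\min(T_*,\eta^{-\gamma})$, where $\gamma>0$ is a constant specified in Appendix~\ref{app:block}. Constants may depend on the network, the fields $D_i$, the loss, the data and $\bar\eta$. Unless stated otherwise, they do not depend on the initialization or the trajectory.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:loss} and~\ref{as:net}, for every $\eps\in(0,1/2)$ there are $\bar\rho>0$ and $S<\infty$ such that the following holds for all $\rho\le\bar\rho$. For every trajectory in regime (i), (ii) or (iii) with $0<\|w(0)\|<\rho$, there are disjoint, possibly empty intervals $I_c\subset[0,T_*)$, $c\in V$, which occur in increasing order of $c$ and satisfy:
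\begin{enumerate}
\item[(a)] The set $[0,T_*)\setminus\bigcup_c I_c$ has rescaled duration at most $S$.
\item[(b)] If $c\ne0$, there is one KKT point $u_c$ of value $c$ such that
\[
\left\|\frac{w(t)}{\|w(t)\|}-u_c\right\|\le\eps\quad\text{for all }t\in I_c.
\]
If $c=0$, then $\theta(t)$ is within $\eps$ of the set of KKT points of value zero for all $t\in I_c$.
\item[(c)] For $t\le t'$ in $I_c$,
\[
\left|\log\frac{r(t')}{r(t)}-Lc\,\bigl(s(t')-s(t)\bigr)\right|\le\eps\,\bigl(1+s(t')-s(t)\bigr).
\]
\end{enumerate}
If the network is semialgebraic, one can take $\bar\rho=\eps^K$ and $S=\eps^{-K}$ for a constant $K$.
\end{theorem}

We call $I_c$ the \emph{phase} of value $c$. Growing from norm $\delta$ to norm $\rho$ takes rescaled time at least of order $\log(\rho/\delta)$, while $S$ does not depend on $\delta$. So the fraction of rescaled time spent outside the phases tends to zero with $\delta$. The KKT points need not be isolated, non-degenerate, or points of differentiability. For SGD the statement is deterministic and holds for every order of the samples. Section~\ref{sec:sharp} shows that the number of phases and the special role of the value zero cannot be improved in general.

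\subsubsection{Proof Sketch of Theorem~\ref{thm:main}}

The full proof is in Appendix~\ref{app:main}. Earlier proofs compare $w/\delta$ with one solution of the NCF flow over a bounded interval. This is why they need uniqueness and stop at norm $O(\delta)$. We work directly with the training trajectory.

In rescaled time, $\theta$ follows the ascent dynamics of $\cN$ on the sphere, up to an error bounded by a power of $r^L+\eta r^{L-2}$. The effective step size $\eta r^{L-2}$ is small for $L>2$, whatever the learning rate. We show that over each unit of rescaled time, $\cN(\theta)$ gains at least the square of the distance moved by $\theta$, up to an error of the same kind.

Away from the KKT points this gain is bounded below. Hence $\cN(\theta)$ crosses each gap between consecutive KKT values at most once, upward, and in bounded time. This produces the phases. Within a phase of non-zero value, the norm changes geometrically, so the errors are summable however long the phase lasts. The Kurdyka--{\L}ojasiewicz inequality then confines $\theta$ to a small ball.

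\subsubsection{Two Corollaries}

The first corollary gives the alternative of \citet{kh24,kh25a} without smoothness or non-branching, and at most times rather than at one.

\begin{corollary}\label{cor:early}
For every $\eps\in(0,1/2)$ there are $\rho,S',C>0$ such that the following holds for every trajectory in regime (i), (ii) or (iii) with $\delta=\|w(0)\|\in(0,\rho/C)$. At every $t<T_*$ outside a set of rescaled duration at most $S'$, the direction $\theta(t)$ is within $\eps$ of a KKT point $\hat u$, and
\[
\cN(\hat u)\ge0\qquad\text{or}\qquad\|w(t)\|\le\eps\delta.
\]
One such time $\overline T$ satisfies $\overline T\le C\delta^{2-L}$, and $\delta/C\le\|w(t)\|\le C\delta$ on $[0,\overline T]$.
\end{corollary}

The second corollary gives a condition under which the first direction reached is kept until escape. It uses the spherical NCF flow
\begin{equation}\label{eq:sph}
\frac{du}{ds}\in E(u):=(I-uu^\top)D(u),\qquad u(s)\in\Sp .
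\end{equation}

\begin{corollary}\label{cor:max}
Suppose that every solution of \eqref{eq:sph} with $u(0)=w_0$ converges to $\hat u$. Suppose also that $\hat u$ is a local maximizer of $\cN$ on $\Sp$, not necessarily strict, with $\cN(\hat u)\neq0$. Then for every $\eps>0$ there are $\rho,\bar\delta,s_0>0$, which may depend on $w_0$, with the following property. Every trajectory in regime (i) or (ii) with $w(0)=\delta w_0$ and $0<\delta<\bar\delta$ satisfies $\|\theta(t)-\hat u\|\le\eps$ whenever $s(t)\ge s_0$ and $t<T_*$.
\end{corollary}

\subsection{Escape Directions for Convex Losses}\label{sec:convex}

Deep networks have many KKT points of value zero. In a ReLU network, for instance, every unit vector with two vanishing layers is one. Theorem~\ref{thm:main} leaves open whether the norm can grow substantially during a very long phase of value zero. For gradient flow with a convex loss it cannot.

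\begin{theorem}\label{thm:convex}
Suppose that Assumptions~\ref{as:loss} and~\ref{as:net} hold and each $\ell(\cdot,y_i)$ is convex. For every $\eps>0$ there are $\rho>0$ and $C>2$ such that every solution of GF with $\delta=\|w(0)\|\in(0,\rho/C)$ satisfies exactly one of the following.
\begin{enumerate}
\item[(a)] $\|w(t)\|<2\delta$ for all $t\ge0$.
\item[(b)] The norm reaches $2\delta$ and then increases strictly until it equals $\rho$, at a finite time $T_*$. There are disjoint, possibly empty intervals $R_c\subset[2\delta,\rho]$, indexed in increasing order by the positive values $c\in V$, and KKT points $u_c$ of value $c$, such that
\[
\|\theta(t)-u_c\|\le\eps\ \text{ whenever }t<T_*\text{ and }r(t)\in R_c,
\qquad
\int_{[2\delta,\rho]\setminus\bigcup_cR_c}\frac{dr}{r}<\log\frac C2 .
\]
In particular, $\theta$ is within $\eps$ of a positive KKT point before the norm exceeds $C\delta$.
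\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:convex}, uses the normalized decrease of the loss, $F(w)=(\cL(0)-\cL(w))/\|w\|^L$. By convexity, $F$ bounds the growth rate of the norm. We show that $F$ is non-decreasing while it is below a fixed positive threshold, and that it passes this threshold before the norm can double.

\subsection{Branching Initializations and Sharpness}\label{sec:sharp}

\citet{kh24} gave an example in which the NCF flow can wait at a point for an arbitrary time. There, only a null set of initializations is affected. We show that an open set of initializations can reach such points.

\begin{proposition}\label{prop:branch}
Consider the network $\sum_{j=1}^H v_j\max(u_j^\top x,0)$ on $\R^2$ with square loss $\ell(\hat y,y)=\frac12(\hat y-y)^2$. Give the inputs $\pm e_1,\pm e_2$ the label $-1$, and the input $e_1+e_2$ the label $3$.
\begin{enumerate}
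\item[(a)] A uniformly random initial direction is non-branching with probability at most $(27/28)^H$.
\item[(b)] For $H=1$ there are $\eps_0>0$ and a non-empty open set of unit vectors $w_0$ with the following property. There is $\kappa=\kappa(w_0)>0$ such that, for all small $\delta$ and every $T\ge1+1/\kappa$, some solution of GF from $\delta w_0$ has $\|w(T)\|\ge\kappa\delta$ and has $\theta(T)$ at distance at least $\eps_0$ from every KKT point.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:branch}. By part (b), the exceptional times in Theorem~\ref{thm:main} depend on the solution and can be arbitrarily late. Three smooth examples, each with one sample, square loss and GF, account for the other features of that theorem.

\emph{All $m$ phases can be needed.} Take $\cH=\sum_{i=1}^k i\,w_i^2$ with label $1$, so that $m=k$, and take $w_i(0)\propto e^{-Mi^2}$. As $\delta\to0$, the direction at time $t$ tends to that of $(e^{2it-Mi^2})_i$. For large $M$ this is close to $e_i$ whenever $|t-Mi|\le M/4$.

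\emph{The zero phase need not have a single direction.} Take $\cH=w_1^2$ on $\R^2$ with label $0$, so that $V=\{0\}$. From $\delta(1,1)/\sqrt2$, the coordinate $w_2$ is constant and $w_1(t)=(2\delta^{-2}+4t)^{-1/2}$. The direction turns through $\pi/4$ on the time scale $\delta^{-2}$.

\emph{The time $S$ cannot be sub-polynomial, and no universal exponent exists.} Take $\cH=\|w\|^{2p}-w_2^{2p}$ on $\R^2$ with label $1$ and an integer $p\ge2$. The KKT points lie on the axes. Starting from $\pi/4$, the polar angle $\varphi$ satisfies $-2p\varphi^{2p-1}\le d\varphi/ds\le0$. Hence $S=\Omega(\eps^{2-2p})$.

\section{Conclusions and Future Directions}

We have shown that directional convergence near the origin needs neither smoothness nor uniqueness, and that it governs the trajectory until escape. For deep ReLU networks it also holds for gradient descent and shuffled SGD at a fixed learning rate.

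Several questions remain. Our exponents are not explicit, and we do not determine how likely each alternative of Theorem~\ref{thm:convex} is under random initialization. We do not treat sampling with replacement, a discrete analogue of Theorem~\ref{thm:convex}, or saddle points other than the origin.

\begin{thebibliography}{99}\small
\bibitem[Aubin and Cellina(1984)]{aubin} J.-P. Aubin and A. Cellina. \emph{Differential Inclusions}. Springer, 1984.
\bibitem[Bantzis et~al.(2025)]{bantzis} I. Bantzis, J. B. Simon, and A. Jacot. Saddle-to-saddle dynamics in deep ReLU networks: Low-rank bias in the first saddle escape. arXiv:2505.21722, 2025.
\bibitem[Bochnak et~al.(1998)]{bcr} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Bolte et~al.(2007)]{bdls} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18, 2007.
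\bibitem[Bolte and Pauwels(2021)]{bp} J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 188, 2021.
\bibitem[Boursier and Flammarion(2024)]{boursier} E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.
\bibitem[Chill and Jendoubi(2003)]{chill} R. Chill and M. A. Jendoubi. Convergence to steady states in asymptotically autonomous semilinear evolution equations. \emph{Nonlinear Anal.}, 53, 2003.
\bibitem[Chizat et~al.(2019)]{chizat} L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Chou et~al.(2026)]{chou} H.-H. Chou, J. Maly, and H. Rauhut. Compressive sensing -- Introduction and relations to deep learning. arXiv:2608.24211, 2026.
\bibitem[Chzhen and Schechtman(2026)]{chzhen} E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
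\bibitem[Davis et~al.(2020)]{davis} D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20, 2020.
\bibitem[Do et~al.(2026)]{do} T. Do, A. Jentzen, and B. Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.
\bibitem[Jacot et~al.(2018)]{jacot} A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Kumar and Haupt(2024)]{kh24} A. Kumar and J. Haupt. Directional convergence near small initializations and saddles in two-homogeneous neural networks. \emph{TMLR}, 2024. arXiv:2402.09226.
\bibitem[Kumar and Haupt(2025a)]{kh25a} A. Kumar and J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. \emph{TMLR}, 2025. arXiv:2403.08121.
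\bibitem[Kumar and Haupt(2025b)]{kh25b} A. Kumar and J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. \emph{JMLR}, 26, 2025. arXiv:2502.15952.
\bibitem[Kurdyka(1998)]{kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48, 1998.
\bibitem[Lai and Song(2025)]{lai} L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.
\bibitem[Lyu et~al.(2021)]{lyu} K. Lyu, Z. Li, R. Wang, and S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. \emph{NeurIPS}, 2021.
\bibitem[Maennel et~al.(2018)]{maennel} H. Maennel, O. Bousquet, and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
\bibitem[Min et~al.(2024)]{min} H. Min, E. Mallada, and R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. \emph{ICLR}, 2024.
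\bibitem[Schechtman and Schreuder(2025)]{schreuder} S. Schechtman and N. Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668, 2025.
\bibitem[van den Dries and Miller(1996)]{vdd} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.
\end{thebibliography}

\appendix

\section{Key Properties of Definable Functions and Additional Notation}\label{app:prelim}

Let $f$ be the restriction of $\cN$ to $\Sp$. The field $D$ is $(L-1)$-homogeneous, so \eqref{eq:chain} along a ray gives Euler's identity $\langle d,w\rangle=L\cN(w)$ for $d\in D(w)$. Hence the set of KKT points is the compact set $Z=\{u\in\Sp:0\in E(u)\}$. The map $E$ of \eqref{eq:sph} is definable, with closed graph and compact convex values. Fix $\Lambda\ge1$ that bounds $|f|$, the Lipschitz constant of $f$, and the norms of all elements of $E(u)$. Define the compact convex sets
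\[
E^h(u)=\conv\bigcup\{E(u'):u'\in\Sp,\ \|u'-u\|\le h\}.
\]

Besides definable choice and the monotonicity theorem \citep{vdd}, we use the following known results.

\paragraph{Stratification} \citep[Section 4]{bp}. There is a finite partition of $\Sp$ into definable $C^1$ manifolds, called strata, with these properties. The frontier of each stratum is a union of strata of lower dimension. The function $f$ is $C^1$ on each stratum. If $P_u$ is the orthogonal projection onto the tangent space of the stratum through $u$, and $g(u)$ is the gradient of $f$ along that stratum, then
\begin{equation}\label{eq:proj}
P_uE(u)=P_uD(u)=\{g(u)\}.
\end{equation}
The cited result stratifies $\R^k$. We refine its stratification so that $\Sp$ is a union of strata, which preserves the projection formula. The strata are semialgebraic if the network is.

\paragraph{Sard and Kurdyka--{\L}ojasiewicz theorems} \citep{kurdyka,bdls}. Applied to each stratum, these give the following. The set $\{f(u):g(u)=0\}$ is finite, and by \eqref{eq:proj} it contains $V$. There are $\nu_0>0$ and a continuous concave function $\psi$ on $[0,\nu_0)$, with $\psi(0)=0$ and a continuous positive derivative on $(0,\nu_0)$, such that
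\begin{equation}\label{eq:kl}
\psi'(|f(u)-c|)\,\|g(u)\|\ge1\quad\text{if }c\in V\text{ and }0<|f(u)-c|<\nu_0 .
\end{equation}
In the semialgebraic case $\psi$ can be taken to be a multiple of a power.

\paragraph{Semialgebraic growth} \citep[Section 2.6]{bcr}. A positive semialgebraic function of $t>0$ exceeds some power $t^q$ for all small $t$. If $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set and $F_1$ vanishes wherever $F_2$ does, then $|F_1|=O(|F_2|^{a})$ for some $a\in(0,1]$. This is the {\L}ojasiewicz inequality.

\begin{lemma}\label{lem:sigma}
For each $\eps>0$ there is $\sigma(\eps)\in(0,1]$ such that, if $h\le\sigma(\eps)$ and $\dist(0,E^h(u))\le h$, then $\dist(u,Z)\le\eps$. In the semialgebraic case, $\sigma(\eps)$ is at least a fixed power of $\eps$ for small $\eps$.
\end{lemma}
\begin{proof}
Otherwise there are $h_i\to0$ and $u_i\to u\notin Z$ with $\dist(0,E^{h_i}(u_i))\le h_i$. Since $E$ is upper semicontinuous and $E(u)$ is convex, the sets $E^{h_i}(u_i)$ eventually lie in any given neighborhood of $E(u)$. Thus $0\in E(u)$, a contradiction. Half the supremum of the admissible values in $(0,1]$ is a positive definable function of $\eps$. It is semialgebraic when $E$ is, which gives the last claim.
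\end{proof}

\section{Proofs Omitted from Section~\ref{sec:main}}\label{app:main}

From now on $r$ and $\theta$ are functions of the rescaled time $s\in[0,s_*)$, where $s_*=s(T_*)$. For integers $j$ we write $r_j=r(j)$, $\theta_j=\theta(j)$ and $f_j=f(\theta_j)$. Put $\chi=\eta$ in regime (iii) and $\chi=0$ otherwise, so that $\chi\le\rho$. The radius $\rho$ is always smaller than a suitable constant. Implied constants in $O(\cdot)$ do not depend on $\eps$, $\rho$, or the trajectory.

\subsection{Reduction to the Sphere}

Near the origin $\|\dot w\|=O(r^{L-1})$ for GF, and $\|w^+-w\|=O(\eta r^{L-1})$ for GD and SGD. Therefore, up to and including the exit from the ball,
\begin{equation}\label{eq:crude}
|\log r(s')-\log r(s)|=O(1+|s'-s|).
\end{equation}
In particular $w$ does not vanish in finite time. Also, $T_*=\infty$ implies $s_*=\infty$. Indeed, if $s_*$ were finite, then $r$ would be bounded below by \eqref{eq:crude}, and the integral defining $s_*$ would diverge.

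\begin{lemma}\label{lem:reduce}
There are constants $K_0$ and $\alpha_0\in(0,1]$ with the following property. Let $j\ge0$ be an integer, let $J=[j,\bar s]$ with $\bar s\le j+1$ and $\bar s<s_*$, and put $h=K_0(r_j^{\alpha_0}+\chi^{\alpha_0})$. There is a measurable $v$ on $J$ such that, for all $s\le s'$ in $J$,
\begin{gather}
v(s)\in E^h(\theta(s)),\qquad \Bigl\|\theta(s')-\theta(s)-\int_s^{s'}v\Bigr\|\le h,\label{eq:pert}\\
\Bigl|\log\frac{r(s')}{r(s)}-L\int_s^{s'}f(\theta)\Bigr|\le h.\label{eq:rad}
\end{gather}
For GF, moreover, $v(s)\in E(\theta(s))$ and $\|\theta'(s)-v(s)\|\le h$ for a.e.\ $s\in J$.
\end{lemma}
\begin{proof}
By \eqref{eq:crude}, $r=O(r_j)$ on $J$. Write $\cL=\cL(0)-\cN+\sum_i\phi_i\circ\cH_i$, where $\phi_i'(a)=\ell'(a,y_i)-\ell'(0,y_i)=O(|a|)$. Near $w$, the last sum has Lipschitz constant $O(r^L\cdot r^{L-1})$. By Clarke's sum rule and homogeneity, every element of $-\partial\cL(w)$ has the form
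\begin{equation}\label{eq:sub}
r^{L-1}\bigl(d+O(r^L)\bigr),\qquad d\in\partial\cN(\theta).
\end{equation}
For GF this gives $\dist(\theta',E(\theta))=O(r^L)$ and $(\log r)'=Lf(\theta)+O(r^L)$ a.e. We take $v(s)$ to be the point of $E(\theta(s))$ nearest to $\theta'(s)$.

A discrete step from $w=r\theta$ has rescaled duration $b=\eta r^{L-2}$, which is small when $\rho$ is. We claim that for a constant $a\in(0,1]$ and $e=(r^L+b)^a$,
\begin{equation}\label{eq:step}
w^+=r\bigl(\theta+b(d+O(e))\bigr)\quad\text{for some }d\in D(u),\ u\in\Sp,\ \|u-\theta\|=O(e).
\end{equation}
For GD this follows from \eqref{eq:sub}. For SGD, induction over the at most $n$ batches shows that all iterates within the epoch are $w+O(br)$. Thus
\[
w^+=r\Bigl(\theta+b\Bigl(\sum_iz_id_i+O(r^L+b)\Bigr)\Bigr),\qquad d_i\in D_i(u_i),\quad u_i\in\Sp,\quad\|u_i-\theta\|=O(b).
\]
It remains to replace the $u_i$ by a common point. The tuples $(u_i,d_i)_{i\le n}$ with $u_i\in\Sp$ and $d_i\in D_i(u_i)$ form a compact semialgebraic set. By the {\L}ojasiewicz inequality, the distance from such a tuple to the subset where all $u_i$ coincide is $O(\max_i\|u_i-u_1\|^a)$. Passing to a nearest tuple in that subset proves \eqref{eq:step}.

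Put $v=(I-uu^\top)d\in E(u)$ for the duration of the step. By \eqref{eq:step} and Euler's identity,
\[
\theta^+-\theta=b\,(v+O(e)),\qquad\log(r^+/r)=b\,(Lf(\theta)+O(e)).
\]
Sum these over the steps that end in $(s,s']$. Their total duration is $O(1)$, and the incomplete steps at the two ends contribute $O(b)$ to the integrals. Finally, $r^L+b=O(r_j^{L-2})$ in regime (ii), and $r^L+b=O(r_j^2+\chi)$ in regime (iii).
\end{proof}

\subsection{Tracking the Gradient Along Strata}

\begin{lemma}\label{lem:track}
There is a constant $\alpha_1\in(0,1]$ such that, in the setting of Lemma~\ref{lem:reduce}, some measurable $p:J\to\Sp$ and some $\zeta=O(h^{\alpha_1})$ satisfy, for all $s\in J$,
\[
\|p(s)-\theta(s)\|\le\zeta,\qquad
\Bigl\|\theta(s)-\theta_j-\int_j^sg(p)\Bigr\|\le\zeta,\qquad
\Bigl|f(\theta(s))-f_j-\int_j^s\|g(p)\|^2\Bigr|\le\zeta .
\]
\end{lemma}
\begin{proof}
For GF take $p=\theta$. Almost every $s$ is a point of differentiability of $\theta$ and an accumulation point of the times spent in the stratum of $\theta(s)$. At such $s$, the vector $\theta'$ is tangent to that stratum. By \eqref{eq:proj}, $\theta'=g(\theta)+O(h)$. By \eqref{eq:chain}, $(f\circ\theta)'=\langle g(\theta),\theta'\rangle=\|g(\theta)\|^2+O(h)$ a.e. Integrating proves the lemma for GF.

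For GD and SGD we use only \eqref{eq:pert} and semialgebraicity. Note that \eqref{eq:pert} implies
\begin{equation}\label{eq:lip}
\|\theta(s')-\theta(s)\|\le\Lambda|s'-s|+h.
\end{equation}

\emph{Step 1: regularity away from lower strata.} For $0\le l\le k-1$, let $X_l$ be the union of the strata of dimension at most $l$. These sets are compact, and $X_{k-1}=\Sp$. Put $X_{-1}=\emptyset$ and $\dist(\cdot,\emptyset)=\infty$. We claim that there is an integer $q\ge2$ with the following property for all small $t>0$. If $p\in X_l$, $\dist(p,X_{l-1})\ge t/2$, $u\in\Sp$ and $\|u-p\|\le t^q$, then
\begin{gather}
\|P_pv-g(p)\|\le t\quad\text{for all }v\in E(u),\label{eq:r1}\\
\|(I-P_p)(u-p)\|+|f(u)-f(p)-\langle g(p),u-p\rangle|\le t\|u-p\|\quad\text{if }u\in X_l.\label{eq:r2}
\end{gather}
Fix $t$. The admissible points $p$ form a compact set. Near each of them, $X_l$ coincides with a single $l$-dimensional stratum, on which $f$ is $C^1$ and $P$ and $g$ are continuous. By compactness, the closed graph of $E$, and \eqref{eq:proj}, both inequalities hold with some positive radius in place of $t^q$. The supremum of such radii in $(0,1]$ is a positive semialgebraic function of $t$. This proves the claim.

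\emph{Step 2: a partition of $J$.} Put $\alpha_1=(4q)^{-k}$ and
\[
t_0=h^{\alpha_1},\qquad\tau_l=t_l^{2q},\qquad t_{l+1}=\tau_l^2\qquad(0\le l\le k-1),
\]
so that $t_k=h$. The \emph{level} of a time $s$ is the least $l$ with $\dist(\theta(s),X_l)\le t_{l+1}$. At a time of level $l$ we also have $\dist(\theta(s),X_{l-1})>t_l$.

Let $s_0=j$. Given $s_i<\bar s$ of level $l$, put
\[
\hat s=\sup\{s\in[s_i,s_i+\tau_l]\cap J:\dist(\theta(s),X_l)\le t_{l+1}\},\qquad s_{i+1}=\min(\hat s+h,\bar s).
\]
Call $J_i=[s_i,s_{i+1}]$ a piece of level $l$. Every piece but the last has length at least $h$, so the construction terminates. We have $|J_i|\le2\tau_l$, and $\dist(\theta(s_{i+1}),X_l)=O(t_{l+1})$ by \eqref{eq:lip}. By the definition of $\hat s$, any later piece of level $l$ starts after $s_i+\tau_l$. Hence there are at most $2/\tau_l$ pieces of level $l$.

\emph{Step 3: one piece.} Let $p$ and $p^+$ be points of $X_l$ nearest to $\theta(s_i)$ and $\theta(s_{i+1})$, and set $p(s)=p$ on the piece. Then $\dist(p,X_{l-1})\ge t_l-t_{l+1}\ge t_l/2$. The point $p^+$, and all points within $h$ of $\theta(J_i)$, are at distance $O(\tau_l)$ from $p$. For small $h$ this is less than $t_l^q$, so Step 1 applies with $t=t_l$.

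By \eqref{eq:r1} and convexity, $\|P_pv(s)-g(p)\|\le t_l$ on $J_i$. Put $e_i=t_l|J_i|+t_{l+1}$. Projecting \eqref{eq:pert} gives $P_p(p^+-p)=|J_i|\,g(p)+O(e_i)$. Since $\|p^+-p\|=O(|J_i|+t_{l+1})$, inequality \eqref{eq:r2} then yields
\[
\theta(s_{i+1})-\theta(s_i)=|J_i|\,g(p)+O(e_i),\qquad
f(\theta(s_{i+1}))-f(\theta(s_i))=|J_i|\,\|g(p)\|^2+O(e_i).
\]

\emph{Step 4: summation.} By Step 2, $\sum_ie_i\le t_0+\sum_l(2/\tau_l)\tau_l^2=O(t_0)$. An incomplete piece contributes $O(\tau_0)$, and $\|p(s)-\theta(s)\|=O(\tau_0)$. All three errors are therefore $O(t_0)=O(h^{\alpha_1})$.
\end{proof}

\subsection{Estimates over One Unit of Time}\label{app:block}

\begin{lemma}\label{lem:block}
There are constants $K_1$ and $\alpha\in(0,1]$ such that the following holds with $\lambda_j=K_1(r_j^\alpha+\chi^\alpha)$. Inequality \eqref{eq:rad} holds with $\lambda_j$ in place of $h$, and
\begin{equation}\label{eq:partial}
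\|\theta(s)-\theta_j\|\le\bigl(f(\theta(s))-f_j+\lambda_j\bigr)^{1/2}+\lambda_j\qquad(j\le s\le j+1,\ s<s_*).
\end{equation}
If $j+1<s_*$, there are $a_j\ge0$ and $p_j\in\Sp$ with
\begin{align}
&\|\theta(s)-\theta_j\|\le a_j+\lambda_j\quad\text{for }s\in[j,j+1],\tag{B1}\label{B1}\\
&f_{j+1}-f_j\ge a_j^2-\lambda_j,\tag{B2}\label{B2}\\
&\|g(p_j)\|\le a_j\quad\text{and}\quad|f(p_j)-f_j|\le a_j^2+\lambda_j,\tag{B3}\label{B3}\\
&\dist\bigl(0,E^{a_j+\lambda_j}(\theta_j)\bigr)\le a_j+\lambda_j.\tag{B4}\label{B4}
\end{align}
\end{lemma}
\begin{proof}
Take $\alpha=\alpha_0\alpha_1$, and take $K_1$ so large that $\lambda_j\ge(\Lambda+1)\zeta+h$. Let $G(s)=\int_j^s\|g(p)\|^2$. By Lemma~\ref{lem:track} and the Cauchy--Schwarz inequality,
\[
\|\theta(s)-\theta_j\|\le\sqrt{G(s)}+\zeta,\qquad|f(\theta(s))-f_j-G(s)|\le\zeta .
\]
This proves \eqref{eq:partial}. With $a_j=\sqrt{G(j+1)}$ it also proves \eqref{B1} and \eqref{B2}. For \eqref{B3}, take $p_j=p(s)$ at a time when $\|g(p(s))\|\le a_j$. For \eqref{B4}, note that all $v(s)$ lie in the compact convex set $E^{a_j+\zeta+h}(\theta_j)$. So does their mean over $[j,j+1]$, whose norm is at most $a_j+\zeta+h$ by \eqref{eq:pert}.
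\end{proof}

We set $\gamma=\alpha/4$ in the definition of $T_*$. Note that $\lambda_j\le\bar\lambda:=2K_1\rho^\alpha$ for all $j<s_*$.

\subsection{Dynamics Near One KKT Value}

Let $\Delta\in(0,1]$ be a lower bound for the distances between distinct elements of $V\cup\{0\}$. It suffices to treat $\eps\le\Delta/(2\Lambda)$. For $|t|<3\nu_0$ define the increasing function
\[
\Psi(t)=\sign(t)\bigl(3\psi(|t|/3)+6\sqrt{|t|}\bigr),\qquad\text{so that}\quad\Psi'(t)=\psi'(|t|/3)+3/\sqrt{|t|}\quad(t\ne0).
\]
Choose $\vartheta>0$ with
\begin{equation}\label{eq:vartheta}
4\sqrt\vartheta\le\min\{\sigma(\eps/4),\eps/4\},\qquad8\vartheta<\nu_0,\qquad2\Psi(3\vartheta)\le\eps/4 .
\end{equation}
In particular $6\vartheta<\Delta$.

\begin{lemma}\label{lem:band}
The following holds when $\rho$ is at most a constant times a fixed power of $\vartheta$. Let $c\in V$, and let $0\le A<B<s_*$ be integers with $|f_j-c|\le2\vartheta$ for $A\le j\le B$. Then, for all $s\in[A,B]$, the point $\theta(s)$ is within $\eps/2$ of a KKT point of value $c$. If $c\neq0$, then also $\|\theta(s)-\theta_A\|\le\eps/2$.
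\end{lemma}
\begin{proof}
Take $\rho$ so small that $\bar\lambda\le\vartheta$, and let $A\le j<B$. By \eqref{B2}, $a_j^2\le5\vartheta$, so $a_j+\lambda_j\le4\sqrt\vartheta$. By \eqref{B4} and Lemma~\ref{lem:sigma}, $\theta_j$ is within $\eps/4$ of a KKT point. The value of this point differs from $c$ by at most $\Lambda\eps/4+2\vartheta<\Delta$, so it equals $c$. Now \eqref{B1} gives the first claim.

Suppose that $c\ne0$. The first claim gives $|f(\theta)-c|\le\Lambda\eps/2$ on $[A,B]$. By \eqref{eq:rad},
\[
|\log(r_{j+1}/r_j)-Lc|\le L\Lambda\eps\le L|c|/2 .
\]
Thus $r_{j+1}\ge e^{\Delta}r_j$ if $c>0$, and $r_{j+1}\le e^{-\Delta}r_j$ if $c<0$. For $A\le j\le B$ define
\[
\mu_j=K_1(j-A)\chi^\alpha+
\begin{cases}
K_1\sum_{A\le i<j}r_i^\alpha,&c>0,\\[2pt]
-K_1\sum_{j\le i<B}r_i^\alpha,&c<0,
\end{cases}
\qquad\kappa_j=\lambda_j+|\mu_j| .
\]
Then $\mu_{j+1}-\mu_j=\lambda_j$. In both cases the sum is $O(r_j^\alpha)$, by comparison with a geometric series. If $\chi>0$, then $B\le\chi^{-\alpha/4}$ by the choice of $\gamma$. Hence $\kappa_j=O(r_j^\alpha+\chi^{3\alpha/4})$ and
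\begin{equation}\label{eq:kappa}
\sum_{j=A}^B\sqrt{\kappa_j}=O(\rho^{\alpha/2}+\chi^{\alpha/8})=O(\rho^{\alpha/8}).
\end{equation}
Take $\rho$ so small that this sum is at most $\sqrt\vartheta$. Put $\Phi_j=f_j-c+\mu_j$. Then $|\Phi_j|\le3\vartheta$, and $\Phi_{j+1}\ge\Phi_j+a_j^2$ by \eqref{B2}. We claim that
\begin{equation}\label{eq:length}
a_j\le\Psi(\Phi_{j+1})-\Psi(\Phi_j)+\sqrt{\kappa_j}\qquad(A\le j<B).
\end{equation}
This is clear if $a_j^2\le\kappa_j$. Otherwise it suffices to show that $\Psi'(t)\ge1/a_j$ for all non-zero $t\in[\Phi_j,\Phi_j+a_j^2]$.

\textbf{Case 1:} $|\Phi_j|\le4a_j^2$. Then $|t|\le5a_j^2$, and $\Psi'(t)\ge3/(\sqrt5\,a_j)\ge1/a_j$.

\textbf{Case 2:} $|\Phi_j|>4a_j^2$. By \eqref{B3}, $|f(p_j)-c-\Phi_j|\le a_j^2+\kappa_j\le2a_j^2$. So $x=|f(p_j)-c|$ satisfies $x\ge|\Phi_j|/2>0$, and $|t|\le\frac54|\Phi_j|\le3x$. Also $x\le2\vartheta+a_j^2+\lambda_j\le8\vartheta<\nu_0$. Concavity of $\psi$, \eqref{eq:kl} and \eqref{B3} give
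\[
\Psi'(t)\ge\psi'(|t|/3)\ge\psi'(x)\ge1/\|g(p_j)\|\ge1/a_j .
\]

This proves \eqref{eq:length}. We sum it, using \eqref{B1} and $\lambda_j\le\sqrt{\kappa_j}$, to get
\[
\|\theta(s)-\theta_A\|\le\sum_{j=A}^{B-1}(a_j+\lambda_j)\le2\Psi(3\vartheta)+2\sqrt\vartheta\le\eps/2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\sigma_1=\sigma(\vartheta/\Lambda)$. Take $\bar\rho$ so small that, for $\rho\le\bar\rho$, Lemma~\ref{lem:band} applies and $\bar\lambda\le\min(\vartheta,\sigma_1^2/8)$.

Let $j+1<s_*$. If $\dist(f_j,V)>\vartheta$, then $\dist(\theta_j,Z)>\vartheta/\Lambda$. In that case \eqref{B4} and Lemma~\ref{lem:sigma} give $a_j+\lambda_j>\sigma_1$, so $a_j\ge\sigma_1/2$. By \eqref{B2},
\begin{equation}\label{eq:climb}
f_{j+1}\ge f_j+\sigma_1^2/8\ \text{ if }\dist(f_j,V)>\vartheta,\qquad f_{j+1}\ge f_j-\vartheta\ \text{ always}.
\end{equation}
For each $c\in V$ it follows that
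\begin{equation}\label{eq:noreturn}
f_j>c+\vartheta\ \Rightarrow\ f_{j+1}>c+\vartheta,\qquad f_j\ge c-2\vartheta\ \Rightarrow\ f_{j+1}\ge c-2\vartheta .
\end{equation}
Indeed, the first inequality in \eqref{eq:climb} applies when $f_j\in(c+\vartheta,c+3\vartheta]$ or $f_j\in[c-2\vartheta,c-\vartheta)$. The second covers the remaining values.

If $|f_j-c|\le\vartheta$ for some integer $j\in[0,s_*)$, let $A_c$ be the least such integer and let $B_c\le\infty$ be their supremum. By \eqref{eq:noreturn}, $f_j\in[c-2\vartheta,c+\vartheta]$ for $A_c\le j\le B_c$. For the same reason, the intervals $[A_c,B_c]$ are disjoint and occur in increasing order of $c$. If $A_c<B_c$, let $I_c$ be the set of times $t$ with $A_c\le s(t)\le B_c$. In all other cases let $I_c$ be empty.

The intervals $[A_c,B_c]$ leave at most $m+1$ gaps in $[0,s_*)$. Every integer $j$ in a gap has $\dist(f_j,V)>\vartheta$. Since $|f|\le\Lambda$, \eqref{eq:climb} bounds the length of each gap by $16\Lambda\sigma_1^{-2}+2$. This proves (a) with
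\[
S=(m+1)(16\Lambda\sigma_1^{-2}+2).
\]
Part (b) follows from Lemma~\ref{lem:band}, applied with $A=A_c$ and every finite $B\le B_c$. For $c\neq0$ we take $u_c$ to be a KKT point of value $c$ within $\eps/2$ of $\theta_{A_c}$.

On $I_c$ we have $|f(\theta)-c|\le\Lambda\eps/2$. Summing \eqref{eq:rad} over the unit intervals that meet $[s,s']$ gives
\[
\Bigl|\log\frac{r(s')}{r(s)}-Lc(s'-s)\Bigr|\le\frac{L\Lambda\eps}{2}(s'-s)+\bar\lambda(s'-s+2)\le L\Lambda\eps\,(1+s'-s).
\]
Running the proof with $\eps/(L\Lambda)$ in place of $\eps$ gives (c).

In the semialgebraic case, $\sigma$ is bounded below by a power and $\psi$ is a multiple of a power. So $\vartheta$ in \eqref{eq:vartheta}, and then $\sigma_1$, $\bar\rho$ and $1/S$, can all be taken to be at least fixed powers of $\eps$. \qed

\subsection{Proof of Corollary~\ref{cor:early}}

We may assume $\eps\le\Delta$. Apply Theorem~\ref{thm:main}. The conclusion holds throughout the phases of non-negative value. Let $s$ lie in a phase of negative value. Then all earlier phases also have negative value. So $[0,s]$ consists of at most $m$ intervals with $Lc\le-2\Delta$, and at most $m$ gaps of total length at most $S$. By part (c) and \eqref{eq:crude},
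\[
\log(r(s)/\delta)\le-\Delta(s-S)+O(S+m).
\]
This is at most $\log\eps$ once $s\ge S_1$, where $S_1$ depends only on $\eps$. The first claim follows with $S'=S+S_1$.

Decrease $\rho$ so that $\rho^{-\gamma}>S'+1$. By \eqref{eq:crude} there is $C_1=C_1(\eps)$ such that $\delta<\rho/C_1$ implies $s_*>S'+1$ and $\delta/C_1\le r\le C_1\delta$ on $[0,S'+1]$. This interval contains a non-exceptional time. The corresponding original time is $\int r^{2-L}\,ds\le(S'+1)(\delta/C_1)^{2-L}$. Taking $C$ large finishes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:max}}

A local maximizer is a KKT point, so $c=f(\hat u)\in V$. Take $\eps$ so small that $f\le c$ within distance $2\eps$ of $\hat u$. Choose $\vartheta$ as in \eqref{eq:vartheta}, and choose $\rho$ so that Lemma~\ref{lem:band} and \eqref{eq:noreturn} apply. In the discrete case we also require that each step moves $\theta$ by less than $\eps$.

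We first claim that there are $s_0$ and $\bar\delta$ such that every trajectory with $\delta<\bar\delta$ has $s_*>s_0$ and $\|\theta_A-\hat u\|<\vartheta/\Lambda$ for some integer $A\le s_0$. By \eqref{eq:crude}, $s_*\to\infty$ as $\delta\to0$, and $r\to0$ uniformly on bounded intervals. So if the claim fails, there are trajectories $\theta^{(i)}$ with $\delta_i\to0$ that avoid this open ball at all integers $j\le i$. They satisfy \eqref{eq:pert} on bounded intervals with $h\to0$. The curves $w_0+\int_0^sv^{(i)}$ are $\Lambda$-Lipschitz, and they differ from $\theta^{(i)}$ by $o(1)$ locally uniformly. A subsequence therefore converges. The limit solves \eqref{eq:sph}, by the convergence theorem for upper semicontinuous maps with compact convex values \citep{aubin}. It starts at $w_0$ and avoids the ball at all integers, which contradicts the hypothesis.

Now suppose inductively that $B<s_*$ and $f_j\in[c-2\vartheta,c]$ for $A\le j\le B$. This holds for $B=A$. By Lemma~\ref{lem:band}, $\|\theta_B-\hat u\|\le\eps/2+\vartheta$. Let $s\in[B,B+1]$ with $s<s_*$. If $\|\theta(s)-\hat u\|\le2\eps$, then $f(\theta(s))\le c$, and \eqref{eq:partial} gives
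\[
\|\theta(s)-\theta_B\|\le\sqrt{3\vartheta}+\vartheta\le\eps/4.
\]
So in fact $\|\theta(s)-\hat u\|\le\eps$. Since $\theta$ is continuous or moves in steps smaller than $\eps$, this bound holds for all such $s$. If $B+1<s_*$, it follows that $f_{B+1}\le c$, and \eqref{eq:noreturn} gives $f_{B+1}\ge c-2\vartheta$. This closes the induction. \qed

\section{Proofs Omitted from Section~\ref{sec:convex}}\label{app:convex}

For $w=r\theta$ with $0<r\le1$, define
\[
F(w)=\frac{\cL(0)-\cL(w)}{r^L},\qquad\beta(w)=-\frac1{r^L}\sum_i\ell'(\cH_i(w),y_i)\,\cH_i(w).
\]
Both functions are definable and equal $f(\theta)+O(r^L)$. Convexity of the loss gives
\begin{equation}\label{eq:cvx}
\beta(w)\le F(w)\le f(\theta).
\end{equation}
By Clarke's chain rule and Euler's identity, each $d\in-\partial\cL(w)$ can be written as $d=r^{L-1}(\xi+L\beta\theta)$ with $\xi\perp\theta$. We call $\xi$ the \emph{tangential part} of $d$. Along any arc, \eqref{eq:chain} gives, almost everywhere and for every choice of $d$,
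\begin{equation}\label{eq:dF}
F'=\langle\xi,\theta'\rangle-L(F-\beta)\,r'/r .
\end{equation}

The next lemma adapts the curve selection argument of \citet{kurdyka}. The sign in \eqref{eq:cvx} lets us bound the tangential part alone, uniformly as $r\to0$.

\begin{lemma}\label{lem:omega}
There are $\nu>0$ and a continuous $\omega:(0,\nu)\to(0,\infty)$, with $L\tau\omega(\tau)\le1$ and $2\int_0^\nu\omega<\log2$, such that
\[
\omega(F(w))\,\|\xi\|\ge1
\]
whenever $0<\|w\|\le1$, $\beta(w)\ge0$, $0<F(w)<\nu$, and $\xi$ is the tangential part of some $d\in-\partial\cL(w)$.
\end{lemma}
\begin{proof}
Let $Q_\tau$ be the set of pairs $(w,d)$ with $0<\|w\|\le1$, $\beta(w)\ge0$, $F(w)=\tau$ and $d\in-\partial\cL(w)$. If $Q_\tau$ is empty for all small $\tau>0$, take $\omega=1$ and $\nu$ small. Otherwise, by o-minimality, $Q_\tau$ is non-empty for all small $\tau>0$.

Let $\phi(\tau)=\inf_{Q_\tau}\|\xi\|$. Definable choice gives a definable curve $(w(\tau),d(\tau))\in Q_\tau$ with $\|\xi(\tau)\|\le\phi(\tau)+\tau$. On a small interval $(0,\nu)$ this curve is $C^1$, and $r(\tau)$ and each coordinate of $\theta(\tau)$ are monotone and bounded. So $|r'|$ and $\|\theta'\|$ are integrable. The definable functions $\tau|r'|$ and $\tau\|\theta'\|$ have limits in $[0,\infty]$ as $\tau\to0$, and integrability forces both limits to be zero.

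Along the curve, \eqref{eq:dF} holds everywhere by continuity, and it reads
\[
1=\langle\xi,\theta'\rangle-L(\tau-\beta)\,r'/r,\qquad0\le\tau-\beta\le\tau .
\]
If $r$ is non-decreasing, then $\langle\xi,\theta'\rangle\ge1$. If $r$ is non-increasing, then $r$ is bounded below as $\tau\to0$, so the last term tends to zero. In both cases $\|\xi\|\,\|\theta'\|\ge1/2$ for small $\tau$. Hence, for small $\tau$,
\[
\phi(\tau)\|\theta'(\tau)\|\ge\tfrac12-\tau\|\theta'(\tau)\|\ge\tfrac14 .
\]
Take $\omega=4\|\theta'\|$, and decrease $\nu$ until the two conditions on $\omega$ hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We may assume $\eps<\min(1/2,\nu/\Lambda)$. Choose $\rho\le1$ so that Theorem~\ref{thm:main} applies and $F-\beta\le\nu/2$ for $r\le\rho$. In rescaled time, GF satisfies $\theta'=\xi$ and $r'/r=L\beta$, where $\xi$ is the tangential part of $\dot w$. By \eqref{eq:dF},
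\[
F'=\|\xi\|^2-L^2\beta(F-\beta)\quad\text{a.e.}
\]
Consider a time at which this holds and $F<\nu$.

\textbf{Case 1:} $\beta\le0$. Then $r'\le0$, and $F'\ge0$ by \eqref{eq:cvx}.

\textbf{Case 2:} $\beta>0$. Then $F>0$, and Lemma~\ref{lem:omega} gives $\|\xi\|\ge1/\omega(F)\ge LF$. Since $\beta(F-\beta)\le F^2/4$,
\[
F'\ge\frac{\|\xi\|^2}2\ge\frac{LF}{2\omega(F)},\qquad\text{and so}\qquad\frac{r'}r\le LF\le2\omega(F)F'.
\]

Let $s_1$ be the first time in $[0,s_*)$ with $F\ge\nu$, if there is one. Before that time $F$ is non-decreasing, and the two cases give
\[
\log\frac{r(s)}\delta\le2\int_0^\nu\omega<\log2 .
\]
If there is no such time, the norm never reaches $2\delta$, and (a) holds.

Otherwise $r<2\delta$ on $[0,s_1]$. Since $F'\ge0$ a.e.\ on $\{F<\nu\}$, we have $F\ge\nu$ on $[s_1,s_*)$. On this interval $\beta\ge\nu/2$, so $\nu\le(\log r)'\le L\Lambda$ by \eqref{eq:cvx}. The norm therefore increases strictly and reaches $\rho$ in finite time. Also $f(\theta)\ge\nu>\Lambda\eps$ on $[s_1,s_*)$, so no phase of value $c\le0$ meets this interval. For $c>0$, let $R_c$ be the set of norms in $[2\delta,\rho]$ attained during $I_c$. By Theorem~\ref{thm:main}(a), the remaining norms have $\int dr/r\le L\Lambda S$. So (b) holds for any $C>2e^{L\Lambda S}$.
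\end{proof}

\section{Proof of Proposition~\ref{prop:branch}}\label{app:branch}

Consider first one neuron $(v,u)$, with $u=(u_1,u_2)$. Its NCF is
\[
\cN(v,u)=v\bigl(3\max(u_1+u_2,0)-|u_1|-|u_2|\bigr).
\]
If $w=\delta(v,u)$, then GF for $w$ is the ascent flow of $\cN-\frac{\delta^2}2\sum_i\cH_i^2$ for $(v,u)$. Setting $\delta=0$ gives the NCF flow. We construct solutions for all small $\delta\ge0$, starting from a unit vector in the open cone
\[
U=\{v>\|u\|,\ u_1<0,\ u_2<0\}.
\]
Let $\kappa=(v(0)^2-\|u(0)\|^2)^{1/2}>0$, and write $u=(-a,-b)$. While $a,b>0$,
\[
\dot a=-v(1+\delta^2va),\qquad\dot b=-v(1+\delta^2vb),\qquad\dot v=-a(1+\delta^2va)-b(1+\delta^2vb).
\]
When $a=0<b$, the two limiting gradients differ only in the sign of their $u_1$ component. Their average is an admissible velocity, so we may continue with $\dot a=0$ and the other two equations. The case $b=0<a$ is symmetric. Throughout, $v^2-\|u\|^2=\kappa^2$, so $v\ge\kappa$. The solution therefore reaches $(\kappa,0,0)$ by time $1/\kappa$.

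At this point, the two sectors in $\{u_1+u_2<0,\ u_1u_2<0\}$ give the limiting gradients $\pm(0,\kappa,-\kappa)$. So zero is a Clarke subgradient, and the solution may wait for any length of time. It may then leave along $u=(c,c)$ with $c>0$, where
\[
\dot c=v(2-3\delta^2vc),\qquad\dot v=2c(2-3\delta^2vc).
\]

(a) Taking $\delta=0$ and using homogeneity, every point of $U$ is branching. The NCF flows of different neurons are decoupled, so an initialization is branching as soon as one neuron lies in $U$. A uniformly random direction is the direction of a standard Gaussian vector. Its neurons lie in $U$ independently, each with probability $\frac14\cdot\frac12(1-1/\sqrt2)>1/28$. This proves (a).

(b) Let the solution leave at time $T-1$. Since $v^2-2c^2=\kappa^2$, we have $\|w(T)\|\ge\kappa\delta$. The value of $(v,c)$ at time $T$ does not depend on $T$. As $\delta\to0$ it tends to $\kappa\,(\cosh\sqrt8,\ \sinh\sqrt8/\sqrt2)$. The corresponding direction does not depend on $\kappa$, and it has $\cN>0$ and $v^2>\|u\|^2$. At a KKT point of non-zero value, the $v$-component of the KKT condition reads $2\cN v=\cN/v$, which forces $v^2=\|u\|^2=1/2$. So the limiting direction lies outside the closed set $Z$. Taking $\eps_0$ to be half its distance from $Z$ proves (b). \qed

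\end{document}
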